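# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE LOCAL LINEAR CONDITIONAL DENSITY ESTIMATOR WITH FUNCTIONAL, MIXING AND CENSORED DATA

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the central limit theorem of Benkhaled, Madani and Khardani (2020), in corrected form. It concerns the local linear estimator of the conditional density of a randomly censored response given a functional covariate. The proof uses no blocking and no limit theorem for the Kaplan–Meier estimator. Under independent censoring and small ball, smoothness and bounded density conditions, it needs only $\alpha(m)=o(m^{-2})$, with no link between mixing rate and bandwidths. Examples show that the printed theorem needs three corrections: a locally uniform Taylor expansion, a remainder in the bias for large bandwidths, and off-diagonal entries in the limit matrices.

*Key words:* Asymptotic normality, Conditional density, Functional censored data, Kaplan–Meier weights, Local linear estimator, Strong mixing.

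*MSC2010 subject classifications.* 62G07, 62G20, 62N02, 60F05.

## 1. Introduction

Local linear fitting is a standard way to estimate the density of a response $Y$ given a covariate $X$. Fan et al. (1996) developed it in finite dimension. Barrientos-Marin et al. (2010) defined a local linear fit for covariates in a semi-metric space, and Demongeot et al. (2013) applied it to the conditional density. Rachdi et al. (2014) studied the quadratic error of this estimator, and Xiong et al. (2018) its limit law for time series.

When $Y_i$ is a lifetime, it may be hidden by a censoring time $C_i$. The data are then $X_i$, $T_i=\min(Y_i,C_i)$ and $\delta_i=\mathbf 1_{\{Y_i\le C_i\}}$, for $i\le n$. Functional local linear estimators for such data have been studied by Benkhaled and Madani (2022), Leulmi et al. (2022) and, for ergodic sequences, Rouane et al. (2023). We are concerned with Theorem 1 of Benkhaled, Madani and Khardani (2020), henceforth BMK. It asserts the joint asymptotic normality of the fitted intercept and slope under the following condition of Rosenblatt (1956).

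**Definition 1.** For a stationary sequence $(Z_i)$, let $\alpha(m)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $k\ge1$, $A\in\sigma(Z_i,i\le k)$ and $B\in\sigma(Z_i,i\ge k+m)$. The sequence is *$\alpha$-mixing* when $\alpha(m)\to0$.

BMK use Bernstein's big and small blocks, the Volkonskii–Rozanov lemma, and Davydov's inequality with high moments. They also import kernel moment estimates, the convergence of the design matrix, and a law of the iterated logarithm for the Kaplan–Meier estimator. We replace this machinery by two elementary observations.

The first is that kernel summands are rarely large together. A telescoping identity therefore compares the characteristic function of their sum directly with that of independent copies (Lemma 1). The variance of the dependent sum is never computed, and the same lemma handles the design matrix. The ideas behind this step are known. Such comparisons go back at least to Newman (1980), and the closest is Lemma 3 of Bardet et al. (2008). Splitting a covariance by lags is a device of Rio (1995) and Coulon-Prieur and Doukhan (2000). El Machkouri (2011) avoided blocks for kernel density estimators of mixing fields by a longer Lindeberg expansion. Our mixing rate is of the kind used by Robinson (1983).

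The second is that, given the lifetimes, the Kaplan–Meier estimator of the censoring law is a product of binomial proportions, as in a life table. Two binomial moments then control the weights, whatever the dependence among the lifetimes (Lemma 2). The first bound in that lemma is a conditional form of an inequality of Mauro (1985). Related martingale bounds are in Gill (1980) and Yang (1992).

Read literally, the theorem of BMK is false, so we prove a corrected statement. It covers every kernel, bandwidth sequence and mixing rate that they allow. Sections 2 and 3 describe the estimator and the hypotheses, and Section 4 states the theorem. Section 5 shows that each of the three corrections is needed. Section 6 contains the whole proof.

## 2. The model

The covariate takes values in a semi-metric space $(\mathcal F,d)$. Given $X=z$, the response has a twice continuously differentiable density $f^z$. Let $\beta$ and $\delta$ be real functions on $\mathcal F^2$ with $\beta(z,z)=0$ and $|\delta|=d$. Write $G$ for the distribution function of $C_i$ and $\overline G=1-G$. Its Kaplan and Meier (1958) estimator, in left-continuous form, is

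$$\overline G_n(t)=\prod_{j:\,T_j<t,\ \delta_j=0}\left(1-\frac1{\#\{l\le n:T_l\ge T_j\}}\right).$$

Fix $x\in\mathcal F$ and $y\in\mathbb R$. For kernels $K,H$ and bandwidths $h_K,h_H$, put

$$K_i=K\!\left(\frac{\delta(x,X_i)}{h_K}\right),\quad \beta_i=\beta(X_i,x),\quad H_i=H\!\left(\frac{y-Y_i}{h_H}\right),\quad \widehat w_i=\frac{\delta_i}{\overline G_n(T_i)}.$$

The product $\widehat w_iH_i$ is observable, since $Y_i=T_i$ when $\delta_i=1$. The estimator $(\widehat f^x(y),\widehat b)$ is a pair $(a,b)$ minimising

$$\sum_{i=1}^n\left(h_H^{-1}\widehat w_iH_i-a-b\beta_i\right)^2K_i.\tag{1}$$

BMK set $\overline G_n=0$ at the largest observation, which leaves its weight undefined. All other weights agree almost surely with ours. Giving that observation weight zero would not affect the results (see Step 2 of the proof).

## 3. Notations and hypotheses

Let $\tau_J$ be the right endpoint of the law of $T_1$. We take $y<\tau_J$ and fix $\tau\in(y,\tau_J)$, so that $\overline G(\tau)>0$ and $\mathbb P(Y\ge\tau)>0$. The letter $c$ stands for a constant that may vary. Define

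$$B(x,r)=\{z:|\delta(x,z)|\le r\},\qquad \phi_x(r)=\mathbb P(X\in B(x,r)),$$

$$\psi_l(z)=\frac{\partial^lf^z(y)}{\partial y^l},\qquad \Psi_l(s)=\mathbb E[\psi_l(X)-\psi_l(x)\mid\beta(X,x)=s].$$

The hypotheses are numbered as in BMK.

**(H1)** $\phi_x(r)>0$ for $r>0$, and $\mathbb P(-r\le\delta(x,X)\le tr)/\phi_x(r)$ has a limit $\chi_x(t)$ as $r\to0$, for each $t\in[-1,1]$.

**(H2)** (i) $\Psi_0(0)=\Psi_2(0)=0$, $\Psi_0$ is twice differentiable at $0$, and $\Psi_2$ is continuous at $0$.

(ii) In the expansion
$$f^z(y+s)=\psi_0(z)+s\psi_1(z)+\tfrac12s^2\psi_2(z)+s^2\varepsilon(z,s),$$
we have $\varepsilon(z,s)\to0$ as $(d(x,z),s)\to(0,0)$.

**(H3)** The sequence $(X_i,Y_i)$ is stationary, with mixing coefficients $\alpha(m)$. The $C_i$ are i.i.d. and independent of this sequence, and $G$ is continuous.

**(H4)** $\alpha(m)=o(m^{-2})$.

**(H5)** $\sup_{z\in B(x,r)}|\beta(z,x)-\delta(x,z)|=o(r)$ as $r\to0$.

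**(H6)** (i) $K$ is nonnegative, continuous on $[-1,1]$ and zero elsewhere.

(ii) $\delta(x,X)$ is a measurable function of $\beta(X,x)$.

**(H7)** $H$ is a bounded symmetric probability density, and $\kappa=\int t^2H(t)\,dt<\infty$.

**(H8)** $h_K\to0$, $h_H\to0$ and $nh_H\phi_x(h_K)\to\infty$.

**(H9)** There are constants $c$ and $r_0>0$ such that, for all $j>1$:

(i) $\mathbb P(X_1,X_j\in B(x,h_K))\le c\,\phi_x(h_K)^2$;

(ii) given $(X_1,X_j)$, the pair $(Y_1,Y_j)$ has a density, which is bounded by $c$ when $X_1,X_j\in B(x,r_0)$.

**Remark 1.** Assumption (H4) replaces both the rate $O(m^{-\lambda})$, $\lambda>3$, of BMK and their bandwidth condition (H4)(ii). We also drop their (H5)(i), (H5)(iii), (H9)(iii) and (H9)(iv), and the differentiability and monotonicity of $K$.

Some conventions of their proof are made explicit here. Their equation (4) conditions on $\beta$ in $\Psi_0$, although their definition prints $\delta$. The proof of their Lemma 2(b) uses $\Psi_l(0)=0$ and the independence of $C_i$ from the pair $(X_i,Y_i)$. That proof also treats the Taylor remainder as uniform in $X_1$, which is (H2)(ii). Stating (H2)(ii) is our first correction: without it the estimator can be inconsistent (Example 3).

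## 4. Main results: asymptotic normality

By (H1), the law of $\delta(x,X)/r$ given $X\in B(x,r)$ converges weakly, as $r\to0$, to a probability measure $\mu$ on $[-1,1]$. For $a=1,2$ and integers $b\ge0$, let

$$N(a,b)=\int u^bK^a(u)\,d\mu(u),\qquad M_a=N(a,0).$$

For the kernels of BMK, integration by parts gives their formula $N(a,b)=K^a(1)-\int_{-1}^1(u^bK^a(u))'\chi_x(u)\,du$. We require

$$M_1N(1,2)>N(1,1)^2,\tag{2}$$

which says that the matrix $\mathbf S$ below is defined and invertible. Put

$$\mathbf S=\frac1{M_1}\begin{pmatrix}M_1&N(1,1)\\N(1,1)&N(1,2)\end{pmatrix},\quad
\mathbf V=\frac1{M_1^2}\begin{pmatrix}M_2&N(2,1)\\N(2,1)&N(2,2)\end{pmatrix},\quad
\mathbf U=\frac1{M_1}\begin{pmatrix}N(1,2)\\N(1,3)\end{pmatrix},$$

$$\mathbf B_n=\frac{h_K^2}2\Psi_0''(0)\,\mathbf S^{-1}\mathbf U+\frac{h_H^2}2\kappa\,\psi_2(x)\begin{pmatrix}1\\0\end{pmatrix},\qquad
\sigma^2=\frac{f^x(y)}{\overline G(y)}\int H^2(t)\,dt.$$

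**Theorem 1.** *Let $y<\tau_J$. Under (H1)–(H9) and (2), there are vectors $\mathbf R_n=o_P(h_K^2+h_H^2)$ such that*

$$\sqrt{nh_H\phi_x(h_K)}\left[\begin{pmatrix}\widehat f^x(y)-f^x(y)\\h_K(\widehat b-\Psi_0'(0))\end{pmatrix}-\mathbf B_n-\mathbf R_n\right]\xrightarrow{D}\mathcal N\!\left(0,\sigma^2\mathbf S^{-1}\mathbf V\mathbf S^{-1}\right).\tag{3}$$

*In particular, $\mathbf R_n$ may be omitted when*

$$nh_H\phi_x(h_K)(h_K^4+h_H^4)=O(1).\tag{4}$$

If (4) holds and $N(1,1)=N(2,1)=0$, this is exactly the display in Theorem 1 of BMK. The two moments vanish, for instance, when $K$ and $\mu$ are symmetric. Taking the first coordinate gives the conclusions of their two corollaries.

**Corollary 1.** *In the setting of Theorem 1, assume (4) and $N(1,1)=N(2,1)=0$. Then*

$$\sqrt{nh_H\phi_x(h_K)}\left(\widehat f^x(y)-f^x(y)-\frac{h_K^2}2\Psi_0''(0)\frac{N(1,2)}{M_1}-\frac{h_H^2}2\kappa\psi_2(x)\right)\xrightarrow{D}\mathcal N\!\left(0,\sigma^2\frac{M_2}{M_1^2}\right).$$

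*If the left side of (4) tends to zero, both bias terms may be omitted.*

**Remark 2.** Condition (2) adds nothing to the assumptions of BMK, whose statement already needs $N(1,2)>0$. Their (H5)(iii) makes $\mu$ centred, so $\mu$ is then not a point mass. Since their $K$ is positive on $[-1,1]$, (2) follows from the strict Cauchy–Schwarz inequality.

**Remark 3.** The remainder and the off-diagonal entries are the other two corrections. A remainder of this order appears in the proof of BMK but not in their statement. Their Lemma 1(b) sets $N(a,1)=0$, which their hypotheses do not imply.

## 5. Computational examples

The following examples are computed exactly, and each satisfies (H1)–(H9) as printed in BMK. They play no part in the proof of Theorem 1, but the last two use its notation.

Take $\mathcal F=\mathbb R$, $\delta(x,z)=\beta(z,x)=z-x$, $x=y=0$ and $h_K=h_H=h$. The data are i.i.d., $X$ is uniform on $[-1,1]$, and $C$ is standard normal and independent of $(X,Y)$. Let $H=\gamma$, the standard normal density, and let $K(u)=2-u$ on $[-1,1]$. Then $\phi_x(h)=h$, $\mu$ is uniform, and

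$$M_1=2,\qquad N(1,1)=-\tfrac13,\qquad N(1,2)=\tfrac23,\qquad M_2=\tfrac{13}3.$$

The first coordinate of $(M_1\mathbf S)^{-1}(1,u)^tK(u)$ is $L(u)=\frac3{11}(4-u^2)$.

**Example 1 (off-diagonal entries).** Let $Y$ be standard normal and independent of $X$, and let $h=n^{-1/4}$. By Theorem 1, the limit variance of the first coordinate is $\sigma^2\int L^2d\mu=\frac{609}{605}\sigma^2$. Diagonal matrices would give $\sigma^2M_2/M_1^2=\frac{13}{12}\sigma^2$.

**Example 2 (the remainder).** In the same model take $h=n^{-1/20}$. Now $\eta_n$ is exponentially small, and

$$\mathbb E\mathbf t_n^*=\left\{\gamma(0)(1+h^2)^{-1/2}+O(\eta_n)\right\}\mathbb E[\mathbf A_n](1,0)^t,\qquad \theta_n=\gamma(0)(1-h^2/2)(1,0)^t.$$

The first coordinate of $\mathbf R_n$ is therefore $\frac38\gamma(0)h^4(1+o_P(1))$. Since $\sqrt{nh^2}\,h^4=n^{1/4}$, the left side of (3) diverges if $\mathbf R_n$ is omitted.

**Example 3 (uniformity).** Let $h=n^{-1/4}$. Choose a smooth nonzero function $\Gamma\ge0$ supported in $[1,2]$, with $|\Gamma'|\le\gamma(2)$. Put $f^z(s)=\gamma(s)+\Gamma'(s/|z|)$ for $0<|z|\le1$, and $f^z=\gamma$ otherwise. These are smooth, uniformly bounded densities. Each equals $\gamma$ near $0$, so $\Psi_0=\Psi_2=0$.

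Steps 1 and 2 below use (H2) only to identify the limit of a bounded sequence of second moments. Passing to subsequences, they still give $\mathbf A_n\to M_1\mathbf S$ and $\mathbf t_n-\mathbb E\mathbf t_n^*\to0$ in probability. Hence

$$\widehat f^0(0)-f^0(0)\xrightarrow{P}\int L(u)\int\gamma(t)\,\Gamma'(t/|u|)\,dt\,d\mu(u).$$

Integration by parts turns the inner integral into $|u|\int t\gamma(t)\Gamma(t/|u|)\,dt>0$. The estimator is thus inconsistent.

## 6. Appendix

The only fact about mixing that we use, besides ergodicity, is the inequality of Ibragimov (1962). If $U$ and $V$ are bounded complex functions of $(X_i,Y_i)_{i\le j}$ and $(X_i,Y_i)_{i\ge j+m}$ respectively, then

$$|\operatorname{Cov}(U,V)|\le16\,\alpha(m)\|U\|_\infty\|V\|_\infty,\tag{5}$$

where $\operatorname{Cov}(U,V)=\mathbb E[UV]-\mathbb EU\,\mathbb EV$. Let $\mathcal A=\sigma(X_i,Y_i;\,i\ge1)$. Inequality (5) remains true when $U$ and $V$ also depend on the $C_i$ in their respective index ranges. Indeed, they are then independent given $\mathcal A$, so we may apply (5) to $\mathbb E[U|\mathcal A]$ and $\mathbb E[V|\mathcal A]$.

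The theorem rests on two lemmas, which are proved after it.

**Lemma 1.** *Assume (H3) and (H4). Let $p=p_n\to0$ with $np\to\infty$, and let $\xi_j=\zeta_n(X_j,Y_j,C_j)$ be real variables with*

$$|\xi_1|\le c,\qquad \mathbb E|\xi_1|\le cp,\qquad \sup_{j>1}\mathbb E|\xi_1\xi_j|\le cp^2,\qquad p^{-1}\mathbb E\xi_1^2\to\Delta^2.$$

*Then $(np)^{-1/2}\sum_{j=1}^n(\xi_j-\mathbb E\xi_j)\xrightarrow{D}\mathcal N(0,\Delta^2)$.*

**Lemma 2.** *Assume (H3). Put $w_i=\delta_i\mathbf 1_{\{Y_i\le\tau\}}/\overline G(Y_i)$, read as zero when $Y_i>\tau$, and $\nu_n=\#\{j\le n:Y_j\ge\tau\}$. Almost surely $\mathbb E[\widehat w_i\mid\mathcal A]\le1$, and on $\{Y_i\le\tau\}$,*

$$\mathbb E\big[\,|\widehat w_i-w_i|\;\big|\;\mathcal A\big]\le\frac1{\overline G(\tau)\sqrt{\nu_n}}.$$

### Proof of Theorem 1

Write $h=h_H$, $\phi=\phi_x(h_K)$, $p=h\phi$, $u_i=\beta_i/h_K$ and $\mathbf v_i=(1,u_i)^t$. Define

$$\mathbf A_n=\frac1{n\phi}\sum_{i=1}^nK_i\mathbf v_i\mathbf v_i^t,\qquad
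\mathbf t_n=\frac1{np}\sum_{i=1}^nK_i\mathbf v_iH_i\widehat w_i,\qquad
\mathbf t_n^*=\frac1{np}\sum_{i=1}^nK_i\mathbf v_iH_iw_i.$$

Let $\widehat\theta=(\widehat f^x(y),h_K\widehat b)^t$ and $\theta_n=(f^x(y),h_K\Psi_0'(0))^t+\mathbf B_n$. The normal equations of (1) are $\mathbf A_n\widehat\theta=\mathbf t_n$. With $\mathbf d_n=\mathbb E\mathbf t_n^*-\mathbb E[\mathbf A_n]\theta_n$, they become

$$\mathbf A_n(\widehat\theta-\theta_n)=(\mathbf t_n^*-\mathbb E\mathbf t_n^*)-(\mathbf A_n-\mathbb E\mathbf A_n)\theta_n+(\mathbf t_n-\mathbf t_n^*)+\mathbf d_n.\tag{6}$$

**Moments of one observation.** By (H5), $u_1=\delta(x,X_1)/h_K+o(1)$ uniformly on $\{X_1\in B(x,h_K)\}$. So $u_1$ is bounded there, and the definition of $\mu$ gives

$$\phi^{-1}\mathbb E[K_1^au_1^b]\to N(a,b).\tag{7}$$

Also $\phi\to0$, since otherwise $\mu$ would be the point mass at $0$, contrary to (2).

For measurable $D\subset B(x,r_0)$ and an interval $I$, (H9)(ii) gives

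$$\mathbb P(X_1,X_j\in D;\ Y_1,Y_j\in I)\le c|I|^2\,\mathbb P(X_1,X_j\in D).$$

Letting $j\to\infty$ and using mixing, we get $\mathbb P(X\in D,Y\in I)\le\sqrt c\,|I|\,\mathbb P(X\in D)$. Thus $f^z\le\sqrt c$ for $z\in B(x,r_0)$, outside a null set that we discard. Taking $s=\pm s_0$ in (H2)(ii), for a small fixed $s_0$, shows that $\psi_1$ and $\psi_2$ are bounded near $x$. Hence $\varepsilon(z,s)$ is bounded for $z$ near $x$ and all real $s$.

Put $\eta_n=\int_{t>(\tau-y)/h}H(t)\,dt$, which is $o(h^2)$ because $\kappa<\infty$. Since $\mathbb E[\delta_1|\mathcal A]=\overline G(Y_1)$, we have, uniformly in $z\in B(x,h_K)$,

$$h^{-1}\mathbb E[H_1w_1\mid X_1=z]=\int_{y+ht\le\tau}H(t)f^z(y+ht)\,dt=\psi_0(z)+\tfrac12h^2\kappa\psi_2(z)+o(h^2),\tag{8}$$

$$h^{-1}\mathbb E[H_1^2w_1^2\mid X_1=z]=\int_{y+ht\le\tau}H^2(t)\frac{f^z(y+ht)}{\overline G(y+ht)}\,dt=\frac{\psi_0(z)}{\overline G(y)}\int H^2+o(1).\tag{9}$$

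Both follow from (H2)(ii) by dominated convergence along an arbitrary sequence $z_n\in B(x,h_K)$. In (8), extending the integral to $\mathbb R$ costs $O(\eta_n)$, and the linear term vanishes by symmetry.

By (H6)(ii), $K_1$ and $\mathbf v_1$ are functions of $\beta_1$. In expectations against them, we may therefore replace $\psi_l(X_1)$ by $\psi_l(x)+\Psi_l(\beta_1)$. By (H2)(i), uniformly on $\{K_1\ne0\}$,

$$\Psi_0(\beta_1)=h_K\Psi_0'(0)u_1+\tfrac12h_K^2\Psi_0''(0)u_1^2+o(h_K^2),\qquad\Psi_2(\beta_1)=o(1).\tag{10}$$

**Step 1: the fluctuations.** Fix $\mathbf a\in\mathbb R^2$ and let $\xi_i=K_i(\mathbf a^t\mathbf v_i)H_iw_i$. Then $|\xi_i|\le cH_i\mathbf 1_{\{X_i\in B(x,h_K)\}}\le c$. The bound on $f^z$ gives $\mathbb E|\xi_1|\le cp$, and (H9) gives $\mathbb E|\xi_1\xi_j|\le cp^2$. By (9), (10) and (7), $p^{-1}\mathbb E\xi_1^2\to\sigma^2M_1^2\,\mathbf a^t\mathbf V\mathbf a$. Lemma 1 and the Cramér–Wold device yield

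$$\sqrt{np}\,(\mathbf t_n^*-\mathbb E\mathbf t_n^*)\xrightarrow{D}\mathcal N(0,\sigma^2M_1^2\mathbf V).$$

By (7) and (H9)(i), Lemma 1 also applies to $\xi_i=K_iu_i^b$, $b=0,1,2$, with $\phi$ in place of $p$. Therefore

$$\mathbf A_n-\mathbb E\mathbf A_n=O_P((n\phi)^{-1/2})=o_P((np)^{-1/2}),\qquad \mathbf A_n\xrightarrow{P}M_1\mathbf S.$$

**Step 2: the censoring weights.** Write $\mathbf t_n-\mathbf t_n^*=\mathbf D_n'+\mathbf D_n''$, where the two parts sum over $Y_i\le\tau$ and $Y_i>\tau$ respectively. By Lemma 2,

$$\mathbb E\big[\|\mathbf D_n'\|\,\big|\,\mathcal A\big]\le\frac c{\sqrt{\nu_n}}\cdot\frac1{np}\sum_{i=1}^nK_iH_i,\qquad
\mathbb E\|\mathbf D_n''\|\le\frac cp\,\mathbb E[K_1H_1\mathbf 1_{\{Y_1>\tau\}}]\le c\eta_n.$$

The average $(np)^{-1}\sum K_iH_i$ has bounded mean, and $\nu_n/n\to\mathbb P(Y\ge\tau)>0$ by the ergodic theorem. Markov's inequality, applied conditionally for the first part, gives

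$$\mathbf D_n'=O_P(n^{-1/2})=o_P((np)^{-1/2}),\qquad\mathbf D_n''=O_P(\eta_n)=o_P(h^2).$$

Giving the largest observation weight zero preserves the bound on $\mathbf D_n''$. It leaves $\mathbf D_n'$ unchanged on $\{\max_iT_i>\tau\}$, an event whose probability tends to one.

**Step 3: the bias.** By (8) and (10),

$$\mathbb E\mathbf t_n^*=\mathbb E[\mathbf A_n]\begin{pmatrix}f^x(y)+\frac12h^2\kappa\psi_2(x)\\h_K\Psi_0'(0)\end{pmatrix}+\frac{h_K^2}2\Psi_0''(0)\,\frac{\mathbb E[K_1\mathbf v_1u_1^2]}\phi+o(h_K^2+h^2).$$

By (7), both $\phi^{-1}\mathbb E[K_1\mathbf v_1u_1^2]$ and $\mathbb E[\mathbf A_n]\mathbf S^{-1}\mathbf U$ tend to $M_1\mathbf U$. Hence $\mathbf d_n=o(h_K^2+h^2)$.

**Conclusion.** With probability tending to one, $\mathbf A_n$ is invertible. On that event set $\mathbf R_n=\mathbf A_n^{-1}(\mathbf d_n+\mathbf D_n'')$, and set $\mathbf R_n=0$ otherwise. Then $\mathbf R_n=o_P(h_K^2+h^2)$, and (6) gives

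$$\sqrt{np}\,(\widehat\theta-\theta_n-\mathbf R_n)=(M_1\mathbf S)^{-1}\sqrt{np}\,(\mathbf t_n^*-\mathbb E\mathbf t_n^*)+o_P(1).$$

With Step 1, this proves (3). Under (4), $\sqrt{np}\,\mathbf R_n=o_P(1)$. ∎

### Proof of Lemma 1

Fix $t\in\mathbb R$. Let $e_j=\exp(\mathrm it\xi_j/\sqrt{np})$, $\Pi_k=e_1\cdots e_k$ and $\Pi_0=1$. We have the two identities

$$\mathbb E\Pi_k=\mathbb Ee_1\,\mathbb E\Pi_{k-1}+\operatorname{Cov}(\Pi_{k-1},e_k),\qquad \Pi_{k-1}=1+\sum_{j<k}\Pi_{j-1}(e_j-1).$$

Iterating the first, with $|\mathbb Ee_1|\le1$, and inserting the second gives

$$|\mathbb E\Pi_n-(\mathbb Ee_1)^n|\le\sum_{1\le j<k\le n}\big|\operatorname{Cov}\big(\Pi_{j-1}(e_j-1),\,e_k-1\big)\big|.$$

Now $|\Pi_{j-1}|=1$ and $|e_j-1|\le|t\xi_j|/\sqrt{np}$. Each covariance is therefore at most $ct^2p^2/(np)$ by the moment assumptions, and at most $ct^2\alpha(k-j)/(np)$ by (5). For any $\epsilon>0$, use the first bound when $k-j\le\epsilon/p$ and the second otherwise. By (H4),

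$$|\mathbb E\Pi_n-(\mathbb Ee_1)^n|\le ct^2\Big(\epsilon+\frac1p\sum_{m>\epsilon/p}\alpha(m)\Big)=ct^2(\epsilon+o(1)).$$

So the left side tends to zero. Centring multiplies both characteristic functions by the same number of modulus one, and we may thus assume that the $\xi_j$ are independent. In that case the centred, normalised summands are bounded by $2c/\sqrt{np}\to0$, and their total variance is $p^{-1}\mathbb E\xi_1^2+O(p)\to\Delta^2$. Lindeberg's theorem applies. ∎

### Proof of Lemma 2

If $s-1$ is binomial with parameters $r-1$ and $q>0$, then

$$\mathbb E\frac sr=q+\frac{1-q}r,\qquad \mathbb E\frac rs=\frac1q\sum_{l=1}^r\binom rlq^l(1-q)^{r-l}\le\frac1q.\tag{11}$$

Condition on $\mathcal A$, so that the $Y_j$ are constants. If $\overline G(Y_i)=0$, then $\widehat w_i=0$ almost surely and $Y_i>\tau$, so there is nothing to prove. Otherwise condition also on $\{\delta_i=1\}$, which has probability $\overline G(Y_i)$, and write $\mathbb E^*$ for the resulting expectation. The $C_j$, $j\ne i$, remain i.i.d. with law $G$.

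Let $y_1<\dots<y_m=Y_i$ be the distinct values among $Y_1,\dots,Y_n$ that do not exceed $Y_i$, and let $y_0=-\infty$. Put $g_k=\overline G(y_k)$, $q_k=g_k/g_{k-1}$ and

$$r_k=\#\{j\le n:Y_j\ge y_k,\ C_j>y_{k-1}\},\qquad s_k=\#\{j\le n:Y_j\ge y_k,\ C_j>y_k\},$$

$$\rho_0=1,\qquad\rho_k=\prod_{l=1}^k\frac{s_l}{q_lr_l}.$$

Almost surely, no censoring time equals another censoring time or a lifetime. Inside $(y_{k-1},y_k)$, the number at risk therefore falls from $r_k$ to $s_k$ through single censorings. The corresponding Kaplan–Meier factors telescope to $s_k/r_k$. Hence $\overline G_n(Y_i)=g_m\rho_m$, and $\widehat w_i=1/(g_m\rho_m)$ on $\{\delta_i=1\}$.

The index $i$ is counted in every $r_k$ and $s_k$. The indicators $\mathbf 1_{\{C_j>y_l\}}$, $j\le n$, $l<k$, determine $r_k$ and $\rho_{k-1}$. Given them, $s_k-1$ is binomial with parameters $r_k-1$ and $q_k$. The second formula in (11) gives $\mathbb E^*\rho_k^{-1}\le\mathbb E^*\rho_{k-1}^{-1}$, so

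$$\mathbb E[\widehat w_i\mid\mathcal A]=\mathbb E^*\rho_m^{-1}\le1.$$

The first formula in (11), together with $\rho_{k-1}\le1/g_{k-1}$ and $r_k\ge s_m$, gives

$$\mathbb E^*[\rho_k-\rho_{k-1}]=\Big(\frac1{q_k}-1\Big)\mathbb E^*\frac{\rho_{k-1}}{r_k}\le\Big(\frac1{g_k}-\frac1{g_{k-1}}\Big)\mathbb E^*\frac1{s_m}.$$

Under $\mathbb E^*$, $s_m-1$ is binomial with parameters $n_i-1$ and $g_m$, where $n_i=\#\{j\le n:Y_j\ge Y_i\}$. So $\mathbb E^*[1/s_m]\le1/(n_ig_m)$ by (11). Summing over $k$ yields $\mathbb E^*\rho_m-1\le1/(n_ig_m^2)$.

Finally, let $Y_i\le\tau$. By the Cauchy–Schwarz inequality and $\mathbb E^*\rho_m^{-1}\le1$,

$$\mathbb E\big[|\widehat w_i-w_i|\,\big|\,\mathcal A\big]^2=\big(\mathbb E^*|\rho_m^{-1}-1|\big)^2\le\mathbb E^*[\rho_m^{-1}]\;\mathbb E^*[\rho_m-2+\rho_m^{-1}]\le\frac1{n_ig_m^2}.$$

Since $n_i\ge\nu_n$ and $g_m\ge\overline G(\tau)$, the lemma follows. ∎
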